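\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Sturmian Schedules and a Devil's Staircase in\\ Optimal Execution with Concave Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long buying programs in a deterministic discrete-time propagator model without inventory penalty. Price impact is a concave power of the order size. A fraction $\zeta$ of it decays at rate $\kappa$, and the rest disappears after one period. For $\zeta\le 1/2$, every concave exponent and every $\kappa\in(0,1)$, we determine the trading pattern of all global minimizers of this nonconvex problem. Outside a vanishing fraction of the horizon, the trade dates are locally the integer parts of an arithmetic progression. Its spacing is continuous in $\kappa$, takes every value in $[1,\infty)$, and is locked at each rational value on an interval. When the spacing is irrational, no fixed periodic schedule is asymptotically optimal. For small $\kappa$ we find the exact threshold in $\zeta$, about $0.668$ for square-root impact. Below it, the spacing is a monotone devil's staircase that is locally constant outside a set of Hausdorff dimension zero. Above it, equally spaced trades are asymptotically optimal.
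\end{abstract}

\begin{description}
\item[Keywords:] optimal execution, concave transient impact, parametric control, Sturmian sequences, devil's staircase
\end{description}

\section{Introduction}

With linear and exponentially decaying price impact, the cheapest way to buy a large position is to trade at a constant rate between an initial and a final block \cite{OW}. Measured impact is concave in the order size, however, and the propagator model of Bouchaud et al.~\cite{BGPW} and Gatheral \cite{G} incorporates this fact. The execution cost is then nonconvex, and its minimizers have mainly been studied by computation. Following Dang \cite{D}, Curato, Gatheral and Lillo \cite{CGL} considered power-law decay. They found a landscape with many local minima, and buy-only solutions made of bursts separated by pauses. Chen, Ludkovski and Vo{\ss} \cite{CLV} observed bursts under exponential decay as well. Since impact parameters are hard to calibrate, they asked how the optimal strategy varies with these parameters, and they trained neural networks to learn this dependence.

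This article determines the pattern of the bursts and its dependence on the resilience $\kappa$ for long horizons. We work in the two-exponential model of \cite[Section 5.6]{CLV}, without noise or inventory penalty, when one of the two components relaxes within a single period. Suppose that the slow component has weight $\zeta\le1/2$. We prove that the trade dates of every optimal schedule have the local form $\lfloor s+k\Delta\rfloor$, apart from a vanishing fraction of exceptions (Theorem~\ref{thm:structure}). The spacing $\Delta$ is continuous in $\kappa$ and ranges over $[1,\infty)$, yet it is locked at each rational value on a whole interval (Theorem~\ref{thm:staircase}). Thus a model with constant coefficients and no fixed costs has infinitely many periodic regimes and uncountably many aperiodic ones.

For small $\kappa$ we obtain a sharp dichotomy. Below an explicit weight $\zeta_c\in(1/2,1)$, the spacing is monotone and its plateaus cover everything except a set of Hausdorff dimension zero. Above $\zeta_c$, trading at a fixed integer spacing is asymptotically optimal (Theorem~\ref{thm:sharp}). We also deduce a limit on how well a parametric surrogate can reproduce the optimal schedule (Corollary~\ref{cor:surrogate}).

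We are not aware of an earlier rigorous description of these minimizers. The buy-only constraint matters, since two-sided trading in nonlinear propagator models permits price manipulation; see \cite{G,CGL} and the recent continuous-time classification by Lee \cite{L}. Alfonsi, Fruth and Schied \cite{AFS} and Abi Jaber et al.~\cite{ABCNT} solve a different class of models, in which the nonlinearity acts on the accumulated order flow.

Our methods come from the theory of the Frenkel--Kontorova chain. We use the crossing argument of Aubry and Le Daeron \cite{AL} and the effective potentials of Chou and Griffiths \cite{CG}. Locking at rational spacings is the counterpart of a theorem of Mather \cite{M}. The idea that exponentially decaying interactions make a staircase complete is due to Aubry \cite{A}; see \cite{SX} for recent work. Sequences of the form $\lfloor s+k\Delta\rfloor$ are also optimal in lattice gases \cite{Hu,BB}, in admission control \cite{H} and in sensor scheduling \cite{DS}. In those three problems the actions are binary, whereas here the number, dates and sizes of the orders are all free. The main new step is a change of variables that turns execution into a chain. This chain violates the usual twist condition, but a convexity argument confines its optimal transitions to the region where the condition holds. A further difficulty is that $\kappa$ is not a multiplier for the number of trades, so the monotonicity of $\Delta$ does not follow from duality.

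Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:model}

A trader buys $X_0>0$ shares through orders $u_1,\ldots,u_N\ge0$. An order $u$ moves the price by $\eta u^\alpha$, where $\eta>0$ and $\alpha\in(0,1)$, and it pays half of this move. After $n\ge1$ periods, the fraction $\zeta(1-\kappa)^n$ of the move remains, where $\zeta\in(0,1]$ and $\kappa\in(0,1)$. This is the model of \cite[Section 5.6]{CLV} with $\kappa_1=\kappa$ and $\kappa_2=1$, and with zero noise, inventory penalty and initial deviation. Put
\[
q=1-\kappa=e^{-\rho},\qquad \theta=\frac1{2\zeta}\ge\frac12 .
\]
Up to the factor $\eta\zeta$, the cost is
\begin{equation}\label{eq:cost}
J_N(u)=\sum_{n=1}^N u_n\Big(\theta u_n^\alpha+\sum_{j<n}q^{n-j}u_j^\alpha\Big).
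\end{equation}
The value $\theta=1$ also describes a single exponential kernel with orders filled at the post-trade price. An \emph{optimal schedule} minimizes $J_N$ over $u\in\R_+^N$ with $\sum u_n=X_0$, and $J_N^*$ denotes the minimum. The \emph{trade dates} $t_0<\dots<t_K$ of a schedule are the indices $n$ with $u_n>0$.

We call a finite sequence of integers \emph{mechanical with spacing $\Delta$} if it has the form $t_k=\lfloor s+k\Delta\rfloor$ for some $s\in\R$. Equivalently,
\begin{equation}\label{eq:mech}
|t_j-t_i-(j-i)\Delta|<1\qquad\text{for all }i,j.
\end{equation}
The gaps $t_{k+1}-t_k$ then take at most two values. They form a periodic pattern for rational $\Delta$, and an aperiodic \emph{Sturmian} pattern \cite{MH} for irrational $\Delta$.

\subsection{Equally Spaced Trades}

Set $c_\alpha=\alpha(1+\alpha)^{-1-1/\alpha}$ and, for $\tau>0$,
\[
f(\tau)=\frac1{e^\tau-1},\qquad
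\varphi(\tau)=\max_{u\ge0}\big\{u-(\theta+f(\tau))u^{1+\alpha}\big\}=c_\alpha(\theta+f(\tau))^{-1/\alpha}.
\]
Buying equal blocks every $m$ periods has a long-run cost proportional to $(\varphi(\rho m)/m)^{-\alpha}$. The next lemma finds the best value of $\rho m$ when $m$ need not be an integer. Define $h_c>0$ and $\theta_c$ by
\begin{equation}\label{eq:thetac}
\frac{\sinh h_c}{h_c}=\frac{1+\alpha}{2\alpha},\qquad
\theta_c=\frac{1+(1-\alpha)f(h_c)}{1+\alpha},
\end{equation}
and put $\zeta_c=1/(2\theta_c)$. For $\alpha=1/2$ we get $\theta_c\approx0.749$ and $\zeta_c\approx0.668$.

\begin{lemma}\label{lem:h}
There is $h>0$ such that $\varphi(\tau)/\tau$ increases strictly on $(0,h]$ and decreases strictly on $[h,\infty)$. Moreover, $\varphi''<0$ on $[h,\infty)$ and
\begin{equation}\label{eq:fh}
\alpha\theta-1<(1-\alpha)f(h)<\alpha\theta .
\end{equation}
The number $(1+\alpha)\theta-1-(1-\alpha)f(h)$ has the sign of $\theta-\theta_c$, and $1/2<\theta_c<1$.
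\end{lemma}

\begin{proof}
Since $f'=-f(1+f)$,
\[
\tau\varphi'-\varphi=\frac{\varphi}{\alpha(\theta+f)}\,\big[\tau f(1+f)-\alpha(\theta+f)\big].
\]
The bracket has derivative $f(1+f)(1+\alpha-\tau\coth(\tau/2))<0$ and falls from $+\infty$ to $-\alpha\theta$. It therefore has a unique zero $h$, which decreases strictly in $\theta$. The factor in front is positive and increasing, so $\tau\varphi''=(\tau\varphi'-\varphi)'<0$ on $[h,\infty)$.

At $\tau=h$ we have $\alpha\theta-(1-\alpha)f=hf(1+f)-f$. This lies in $(0,1)$ because $hf<1<h(1+f)$. Also
\[
(1+\alpha)\theta-1-(1-\alpha)f=f(1+f)\Big(\frac{1+\alpha}{\alpha}h-2\sinh h\Big),
\]
which has the sign of $h_c-h$, and hence of $\theta-\theta_c$. It is positive for $\theta\ge1$ by \eqref{eq:fh}, so $\theta_c<1$. Finally, $\theta_c>1/(1+\alpha)>1/2$.
\end{proof}

\section{Optimal Schedules for Long Horizons}\label{sec:results}

In the following statements, $\alpha$, $\theta$ and $\kappa$ are fixed as $N\to\infty$. Error terms are uniform over the optimal schedules.

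\begin{thm}\label{thm:structure}
Let $\alpha\in(0,1)$. If $\theta\ge1$, put $U=(0,1)$. If $\theta_c<\theta<1$, put $U=(0,\kappa_0)$ with $\kappa_0=\kappa_0(\alpha,\theta)>0$ sufficiently small. There are continuous functions $\Delta:U\to[1,\infty)$ and $g:U\to(0,\infty)$ such that the following holds for every $\kappa\in U$.
\begin{enumerate}
\item[(i)] The minimal cost satisfies
\begin{equation}\label{eq:value}
J_N^*=X_0^{1+\alpha}\Big(\frac{c_\alpha}{gN}\Big)^{\alpha}\big(1+O(1/N)\big).
\end{equation}
It is attained, up to a factor $1+O(1/N)$, by a schedule whose trade dates are mechanical with spacing $\Delta$.
\item[(ii)] Every optimal schedule has $N/\Delta+o(N)$ trades. For each fixed $n$, all but $o(N)$ of its blocks $(t_k,\ldots,t_{k+n})$ are mechanical with spacing $\Delta$. If $\Delta$ is irrational, there are only $O(1)$ exceptions.
\item[(iii)] If $\Delta$ is irrational, then every fixed nonzero periodic sequence of orders, cut off at $N$ and scaled to volume $X_0$, satisfies $\lim_N J_N/J_N^*>1$.
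\end{enumerate}
\end{thm}

\begin{rem}\label{rem:example}
The advantage of mixing two gaps can be checked by hand. Take $\alpha=1/2$, $\theta=1$ and $q=\sqrt2-1$, with an average volume of one share per period. Trading in every period and trading in every second period both have the long-run cost $1/(1-q)\approx1.7071$ per period. Equal orders in two periods out of three cost $(3/2)^{3/2}(2+q+q^2)/(3-3q^3)\approx1.7046$.
\end{rem}

\subsection{Dependence on the Resilience}

\begin{thm}\label{thm:staircase}
In the setting of Theorem~\ref{thm:structure}, the spacing has the following properties.
\begin{enumerate}
\item[(i)] $\kappa\Delta(\kappa)\to h$ as $\kappa\to0$. If $\theta\ge1$, then $\Delta=1$ for $\kappa\ge1-e^{-h}$, and $\Delta$ takes every value in $[1,\infty)$.
\item[(ii)] Let $\kappa'<\kappa''$ belong to $U$. Every rational number strictly between $\Delta(\kappa')$ and $\Delta(\kappa'')$ is the value of $\Delta$ on a nonempty open subinterval of $(\kappa',\kappa'')$. In particular, $\Delta$ is locally constant on a dense open subset of $U$.
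\item[(iii)] There is $\bar\kappa=\bar\kappa(\alpha,\theta)>0$ such that $\Delta$ is nonincreasing on $(0,\bar\kappa)$ and takes each irrational value there at most once. The points of $(0,\bar\kappa)$ at which $\Delta$ is not locally constant form a set of Hausdorff dimension zero.
\end{enumerate}
\end{thm}

Thus, for almost every small $\kappa$, a sufficiently small calibration error leaves the long-run pattern unchanged. Between any two different patterns, however, lie infinitely many others. The next result shows that $\theta_c$ is the exact threshold for this behavior at small $\kappa$.

\begin{thm}\label{thm:sharp}
Let $\alpha\in(0,1)$ and $1/2\le\theta<\theta_c$. For all sufficiently small $\kappa$, formula \eqref{eq:value} holds with $g=\max_{m\in\mathbb N}\varphi(\rho m)/m$. In every optimal schedule, all but $O(1)$ gaps attain this maximum and equal the preceding gap.
\end{thm}

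\subsection{Parametric Surrogates}

\begin{cor}\label{cor:surrogate}
In the setting of Theorem~\ref{thm:structure}, let $[\kappa',\kappa'']\subset U$ with $\Delta(\kappa')\ne\Delta(\kappa'')$. There is $c>0$ such that the following holds for every $M$ and all sufficiently large $N$. If $\hat u:[\kappa',\kappa'']\to\R^N$ has at most $M$ discontinuities, then for some $\kappa$ every optimal schedule $u$ satisfies
\[
\max_n|\hat u_n(\kappa)-u_n|\ge cX_0/N.
\]
\end{cor}

The error is a fixed fraction of the average volume per period. This concerns the schedule itself. A surrogate may still have nearly optimal cost, as the small differences in Remark~\ref{rem:example} suggest.

\section{Conclusion}\label{sec:conclusion}

Concave impact creates a minimal worthwhile order size, and hence a preferred distance between orders. When enough of the impact is short-lived, the trader reconciles this distance with the time grid by mixing two gaps as evenly as possible. This produces Sturmian schedules and a devil's staircase.

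Monotonicity and the dimension bound are proved only for small $\kappa$, and the smallness thresholds are not explicit. We have not treated $\theta=\theta_c$, or large $\kappa$ when $\theta<1$. Noise, an inventory penalty and kernels with more than one persistent component are also outside our results.

\section{Proofs}\label{sec:proofs}

We use $\rho$ as the parameter. The positive constants $c$ and $C$ never depend on $N$.

\subsection{A Change of Variables}

Let $R_N(u)=\sum u_n-J_N(u)$ be the \emph{reward}, and let $R_N^*$ be its maximum over $\R_+^N$. Maximizing along rays shows that the optimal schedules are the maximizers of $R_N$ rescaled to volume $X_0$, and that
\begin{equation}\label{eq:scale}
J_N^*=X_0^{1+\alpha}(c_\alpha/R_N^*)^\alpha .
\end{equation}
The same formula links the cost of any schedule to the reward of its best multiple.

From now on we \emph{reverse time}, which preserves \eqref{eq:mech}. Then
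\[
R_N(u)=\sum_n\big[u_n-u_n^\alpha(\theta u_n+F_n)\big],\qquad F_n=\sum_{j<n}q^{n-j}u_j .
\]
For $b>a$ write $F=e^a$, $w=e^b$, $u=w-F$ and $f=F/u=f(b-a)$. Define
\[
\pi(a,b)=u^\alpha(\theta+f),\qquad r(a,b)=u\,(1-\pi(a,b)),\qquad r(a,a)=0.
\]
Differentiation gives
\begin{equation}\label{eq:der}
\begin{aligned}
\pi_a&=Fu^{\alpha-1}\big[(1-\alpha)f-(\alpha\theta-1)\big],\\
\pi_b&=wu^{\alpha-1}\big[\alpha\theta-(1-\alpha)f\big],\\
-r_a&=fu\big[1-((1+\alpha)\theta-1+\alpha f)u^\alpha\big],\\
r_{ab}&=\alpha Fwu^{\alpha-1}\big[(1+\alpha)\theta-1-(1-\alpha)f\big].
\end{aligned}
\end{equation}
Put $f_0=\alpha\theta/(1-\alpha)$ and define $\tau_{\min}$ by $f(\tau_{\min})=f_0$.

We have $r(a,a+\tau)\le\varphi(\tau)$, with equality at exactly one point $a=\bar a(\tau)$. Put $\mu_*=\varphi(h)/h$, $a_*=\bar a(h)$ and $b_*=a_*+h$. On $\{b>a\}$ the function $r-\mu_*(b-a)$ is nonpositive and vanishes only at $(a_*,b_*)$. Its Hessian there is negative definite. This follows from $\varphi''(h)<0$ by using the coordinates $(u,b-a)$.

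For $t\in\Z$ let $r^t(x,x')=r(x-\rho t,x'-\rho t)$. Given a schedule with trade dates $t_0<\dots<t_K$, set
\begin{equation}\label{eq:x}
x_k=\log\sum_{j<k}e^{\rho t_j}u_{t_j},\qquad 1\le k\le K+1 .
\end{equation}
Then trade $k\ge1$ contributes exactly $r^{t_k}(x_k,x_{k+1})$ to the reward.

We first ignore the order of the dates and put $H(x,x')=\max_{t\in\Z}r^t(x,x')$. With $\pi_*=(e^\rho-1)/(e^{(1+\alpha)\rho}-1)$,
\begin{equation}\label{eq:switch}
r(a,b)-r(a+\rho,b+\rho)=(e^{(1+\alpha)\rho}-1)\,u\,(\pi(a,b)-\pi_*).
\end{equation}
Hence, for $x'>x$, the date $t$ attains the maximum if and only if
\begin{equation}\label{eq:date}
\pi_*\le\pi(x-\rho t,x'-\rho t)\le e^{\alpha\rho}\pi_* .
\end{equation}
We call such a $t$ a \emph{best date}. We have $0\le H(x,x')\le\varphi(x'-x)$ and $H(x+\rho,x'+\rho)=H(x,x')$. Moreover, $H$ is continuous in $(\rho,x,x')$ on $\{x'\ge x\}$.

\begin{lemma}\label{lem:size}
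If $u$ maximizes $R_N$ and $u_n>0$, then $F_n\le f_0u_n$ and $u_n\le C$. If also $n\ge2$, then $u_n\ge c$. The constants are locally uniform in $\rho$.
\end{lemma}

\begin{proof}
Let $d_n=\sum_{j>n}q^{j-n}u_j^\alpha$. The order $u_n$ maximizes
\begin{equation}\label{eq:site}
v\mapsto v\,(1-d_n-\theta v^\alpha-F_nv^{\alpha-1}),
\end{equation}
which vanishes at $v=0$. If $u_n>0$, the second factor is therefore nonnegative at $u_n$, so $d_n\le1$ and $\theta u_n^\alpha\le1$. That factor increases strictly for $v<F_n/f_0$, so $u_n\ge F_n/f_0$.

There is $\varepsilon>0$ such that $d_n\le(1+q)/2$ implies $F_n+u_n\ge\varepsilon$. Indeed, for small $F_n$ the maximum of \eqref{eq:site} is then bounded away from zero, and it is at most $u_n$. Now let $n\ge2$ and $0<u_n^\alpha\le(1-q)/2$. Then $d_{n-1}=q(d_n+u_n^\alpha)\le(1+q)/2$. Hence $f_0u_n\ge F_n=q(F_{n-1}+u_{n-1})\ge q\varepsilon$.
\end{proof}

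\subsection{The Ergodic Equation}

For $\mu>0$, let $\mathcal K_\mu$ be the set of $\rho$-periodic functions $\psi$ with $\psi(0)=0$ for which
\[
V(X)=\psi(\log X)-\mu\log X
\]
is convex on $(0,\infty)$. Note that $V(e^\rho X)=V(X)-\mu\rho$. Comparing with the chords over $[e^{-\rho}X,X]$ and $[X,e^\rho X]$, we see that both one-sided derivatives satisfy
\begin{equation}\label{eq:slope}
\mu\rho f(\rho)\le-XV'(X)\le\mu\rho(1+f(\rho)).
\end{equation}
This interval contains $\mu$, so $|\psi'|\le\mu\rho$ and $|\psi|\le\mu\rho^2$. In particular, $\mathcal K_\mu$ is convex and compact in the uniform norm.

Define the \emph{defect}
\[
D(x,x',t)=\psi(x)-\psi(x')+\mu(x'-x)-r^t(x,x').
\]
A \emph{step} is a triple $(x,x',t)$ with $x'>x$ and $D=0$. Its \emph{shape} is $(a,b)=(x-\rho t,x'-\rho t)$. We call $(\mu,\psi)$, with $\psi\in\mathcal K_\mu$, a \emph{solution} if $D\ge0$ everywhere and a step starts from every $x$. An \emph{orbit} is a sequence of steps $(x_k,x_{k+1},t_k)_{k\ge0}$. All these notions are invariant under the translation $(x,x',t)\mapsto(x+\rho,x'+\rho,t+1)$.

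\begin{lemma}\label{lem:sol}
Let $\theta\ge1/2$.
\begin{enumerate}
\item[(a)] A solution exists for every $\rho>0$. The number $\mu$ is unique, and $\varphi(\rho m)/(\rho m)\le\mu\le\mu_*$ for all $m\in\mathbb N$.
\item[(b)] The shapes of steps lie in a compact subset of $\{b-a\ge\tau_{\min}\}$, locally uniformly in $\rho$.
\item[(c)] If $\rho_j\to\rho>0$, then corresponding solutions converge along a subsequence to a solution, and limits of their steps are steps. In particular, $\mu$ is continuous in $\rho$.
\item[(d)] As $\rho\to0$, the shapes of all steps converge uniformly to $(a_*,b_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\psi\in\mathcal K_\mu$ put $\mathcal B\psi(x)=\max_{x'\ge x}\{H(x,x')-\mu(x'-x)+\psi(x')\}$. Then
\[
\mathcal B\psi(\log X)-\mu\log X=\sup_{\xi\ge0,\ t\in\Z}\big\{q^t\xi-q^{(1+\alpha)t}\xi^\alpha(\theta\xi+X)+V(X+\xi)\big\}
\]
is convex in $X$. The operator $\mathcal B$ is nonexpansive in the uniform norm. Schauder's theorem, applied to $\psi\mapsto\mathcal B\psi-\mathcal B\psi(0)$, gives $\psi\in\mathcal K_\mu$ with $\mathcal B\psi=\psi+\lambda$. Taking $x'=x$ shows $\lambda\ge0$. Iterating $\mathcal B$ shows that $\lambda=\lambda(\mu)$ is unique, and compactness then shows that it is continuous.

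Suppose that the supremum is attained at $t$ and $\xi>0$. Then $\xi$ maximizes $v\Phi(v)$, with value $\lambda\ge0$, where
\[
\Phi(v)=q^t-q^{(1+\alpha)t}(\theta v^\alpha+Xv^{\alpha-1})+\frac{V(X+v)-V(X)}{v}.
\]
By convexity of $V$, the function $\Phi$ increases strictly for $v<X/f_0$. Hence $\xi\ge X/f_0$, that is, $x'-x\ge\tau_{\min}$. Also $\mu(x'-x)\le\sup\varphi+2\mu\rho^2$, and $t$ satisfies \eqref{eq:date}. These bounds confine the shape to a compact set.

We have $\lambda(\mu)\ge\varphi(\rho)-\mu\rho>0$ for small $\mu$. We also have $\lambda(\mu_*)=0$, as $\psi=0$ shows. Let $\mu$ be the first zero of $\lambda$, and approach it from below. When $\lambda>0$, every maximizer has $x'>x$, so the above bounds apply. A limit point is therefore a solution, and the same bounds give (b).

Along an orbit, the partial sums of $r^{t_k}(x_k,x_{k+1})-\mu(x_{k+1}-x_k)$ are bounded. They remain bounded above if $\mu$ is replaced by $\mu_*$, or by the value belonging to another solution. Since $x_k\to\infty$, this proves $\mu\le\mu_*$ and uniqueness. The inequality $D(x,x+\rho m,0)\ge0$ at $x=\bar a(\rho m)$ gives the lower bound in (a). Part (c) follows by compactness.

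Finally, (a) gives $\mu\to\mu_*$ as $\rho\to0$. Every step has $r(a,b)-\mu(b-a)\ge-2\mu_*\rho^2$ and $\tau_{\min}\le b-a\le C$. On this strip, $r-\mu_*(b-a)$ is bounded away from zero outside any neighborhood of $(a_*,b_*)$. This proves (d).
\end{proof}

The next lemma links solutions to the finite-horizon problem.

\begin{lemma}\label{lem:transfer}
Suppose that a solution has an orbit with strictly increasing dates, and put $g=\mu\rho$. Then $R_N^*=gN+O(1)$, and a schedule using the dates of this orbit has reward at least $gN-O(1)$.

Every maximizer of $R_N$ has bounded gaps and satisfies $t_K-t_0=N-O(1)$. Moreover, fix $n$ and $\delta>0$. All but $O(1)$ of its blocks $(x_j,t_j)_{k\le j\le k+n}$ have the same dates as a block of an orbit, with positions $x_j$ within $\delta$ of that block.
\end{lemma}

\begin{proof}
Translate the orbit so that $t_0=1$, and buy $q^{t_k}(e^{x_{k+1}}-e^{x_k})$ at each date $t_k\le N$. Then $F_{t_k}\le e^{x_k-\rho t_k}$. The reward is thus at least $\sum_k r^{t_k}(x_k,x_{k+1})$, which equals $gN+O(1)$ by Lemma~\ref{lem:sol}(b).

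Now take a maximizer, and let $D_k=D(x_k,x_{k+1},t_k)$ with $x_k$ from \eqref{eq:x}. By Lemma~\ref{lem:size}, for $k\ge1$ we have $x_{k+1}-x_k\ge\tau_{\min}$ and $x_{k+1}=\rho t_k+O(1)$. Therefore
\[
gN-C\le R_N^*\le g(t_K-t_1)-\sum_{k=2}^KD_k+C .
\]
Thus $t_K-t_1\ge N-C$ and $\sum_{k\ge2}D_k\le C$. The latter bounds $x_{k+1}-x_k$ for $k\ge2$. Hence the gaps are bounded, and the shapes with $k\ge2$ lie in a compact subset of $\{b>a\}$.

Up to translation, blocks whose defects tend to zero accumulate only at chains of steps, and these extend to orbits. Since the dates are integers, every block with small enough defects has the asserted property. As $\sum D_k\le C$, only $O(1)$ blocks are excluded.
\end{proof}

\subsection{Order Preservation}

Consider the interval
\[
I=\{\tau\ge\tau_{\min}:\ \alpha\theta-1<(1-\alpha)f(\tau)\le(1+\alpha)\theta-1\}.
\]
By \eqref{eq:der}, on the strip $\{b-a\in I\}$ we have $\pi_a>0$, $\pi_b\ge0$ and $r_{ab}\ge0$. All three inequalities are strict in its interior.

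\begin{lemma}\label{lem:strip}
Suppose that $\theta\ge1$ and $\rho\le h$, or that $\theta>\theta_c$ and $\rho$ is sufficiently small. Then every step of every solution has $x'-x\in I$.
\end{lemma}

\begin{proof}
If $\theta>\theta_c$, then $h$ is interior to $I$ by Lemma~\ref{lem:h}. The second case therefore follows from Lemma~\ref{lem:sol}(d).

Let $\theta\ge1$ and $\rho\le h$. Every step has $(1-\alpha)f\le\alpha\theta\le(1+\alpha)\theta-1$, so only the lower bound on $f$ needs proof. With $X=e^{a_*}$, the inequality $D\ge0$ and the convexity of $V$ give
\[
\varphi(h)\le V(X)-V(e^hX)\le\frac{e^h-1}{e^\rho-1}\big(V(X)-V(e^\rho X)\big)=\frac{\mu\rho f(\rho)}{f(h)} .
\]
For a step $(x,x',t)$, the function $s\mapsto r^t(s,x')+V(e^{x'})$ touches $V(e^s)$ from below at $s=x$. By \eqref{eq:slope}, its shape therefore satisfies
\[
-r_a\ge\mu\rho f(\rho)\ge f(h)\varphi(h).
\]
Suppose that $(1-\alpha)f\le\alpha\theta-1$. Then $(1+\alpha)\theta-1+\alpha f\ge\theta+f$, so \eqref{eq:der} gives
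\[
-r_a\le fr\le c_\alpha f(\theta+f)^{-1/\alpha}.
\]
The last expression increases strictly in $f$ on $(0,f_0)$, and $f<f(h)<f_0$ by \eqref{eq:fh}. Hence $-r_a<f(h)\varphi(h)$, a contradiction.
\end{proof}

For the rest of this subsection we assume the hypothesis of Lemma~\ref{lem:strip}, taking $\rho\le h$ in both cases.

On the strip $\{x'-x\in I\}$, best dates are nondecreasing in $x$ and in $x'$, by \eqref{eq:date}. Where $t$ and $t+1$ are both best, \eqref{eq:switch} shows that $\nabla r^{t+1}-\nabla r^t$ is a positive multiple of $(\pi_a,\pi_b)$. Together with $r_{ab}>0$, this gives the following \emph{twist property} for best dates $t$:
\begin{equation}\label{eq:twist}
r^t_a(x,x')\text{ increases strictly in }x',\qquad r^t_b(x,x')\text{ increases strictly in }x .
\end{equation}
In addition, two best dates at the same point give different values of $r^t_a$. Since $H$ is locally Lipschitz on the strip, integrating the first statement in $x$ yields
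\begin{equation}\label{eq:super}
H(x,x')+H(y,y')>H(x,y')+H(y,x')
\end{equation}
whenever $x<y$, $x'<y'$ and the rectangle $[x,y]\times[x',y']$ lies in the strip.

\begin{lemma}\label{lem:order}
Fix a solution, and let $E$ be the set of endpoints $x'$ of its steps.
\begin{enumerate}
\item[(a)] For a step $(x,x',t)$, the function $\psi$ is differentiable at $x'$, and $\psi'(x')=\mu-r^t_b(x,x')$. If $\psi$ is differentiable at $x$, then $\psi'(x)=\mu+r^t_a(x,x')$, and no other step starts from $x$.
\item[(b)] If $(x,x',t)$ and $(y,y',s)$ are steps with $x<y$, then $x'<y'$ and $t\le s$.
\item[(c)] The set $E$ is closed, and $E\ne\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $D(x,\cdot,t)$ is minimal at $x'$, a smooth function touches the convex function $V$ from above at $e^{x'}$. This gives differentiability and the first formula. The second holds because $D(\cdot,x',t)$ is minimal at $x$. By the twist property, it determines $x'$ and $t$.

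(b) Suppose that $y'<x'$. The rectangle $[x,y]\times[y',x']$ lies in the strip. By \eqref{eq:super}, the pairs $(x,y')$ and $(y,x')$, with best dates, have defects of negative sum. This is impossible. The case $y'=x'$ is excluded by (a) and \eqref{eq:twist}. So $x'<y'$, and $t\le s$ follows from \eqref{eq:date}.

(c) The set $E$ is closed by Lemma~\ref{lem:sol}(b). If $E=\R$, then $x\mapsto x'$ is an increasing bijection of $\R$, and hence continuous. The best date of $(x,x')$ is unique by (a), so it is locally constant in $x$. But it increases by one when $x$ increases by $\rho$.
\end{proof}

\begin{lemma}\label{lem:rot}
There is $\Delta=\Delta(\rho)\ge1$, continuous in $\rho$ and independent of the solution, such that every orbit satisfies
\begin{equation}\label{eq:bal}
|t_{k+n}-t_k-n\Delta|\le1\qquad(k,n\ge1).
\end{equation}
Moreover, every orbit has the following properties.
\begin{enumerate}
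\item[(a)] For positive integers $L,Q$ with $\Delta\ne L/Q$, the number $x_Q-x_0-L\rho$ has the sign of $\Delta-L/Q$.
\item[(b)] If $\Delta$ is irrational, all blocks $(t_k,\ldots,t_{k+n})$ with $k\ge1$ are mechanical with spacing $\Delta$. If $\Delta=L/Q$ in lowest terms, there are at most $nQ$ exceptions, and all finite blocks in some tail of the orbit are mechanical.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in E$ let $(x,Tx,t(x))$ be the unique step from $x$, and put $\ell_n(x)=t(T^nx)-t(x)$. Given two points of $E$, translate one so that their dates agree, and call them $x\le y$. Then $y<x+\rho$. By Lemma~\ref{lem:order}(b), $T^nx\le T^ny<T^nx+\rho$, so $\ell_n(y)-\ell_n(x)\in\{0,1\}$. Thus $\ell_n$ takes at most two consecutive values.

The sequence $\max\ell_n$ is subadditive and $\min\ell_n$ is superadditive. Hence there is $\Delta$ with $\min\ell_n\le n\Delta\le\max\ell_n$ for all $n$. This proves \eqref{eq:bal}, with strict inequality unless $n\Delta\in\Z$. It also gives $x_k/k\to\rho\Delta$.

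If $\Delta=L/Q$, then $\ell_Q-L$ does not take both signs. By \eqref{eq:bal}, each residue class modulo $Q$ contains at most one $k\ge1$ with $t_{k+Q}-t_k\ne L$. Together with \eqref{eq:mech}, this proves (b).

For (a), suppose that $x_Q\le x_0+L\rho$. Both $(x_{Q+k})_k$ and $(x_k+L\rho)_k$ are orbits, and $x_Q\in E$. Lemma~\ref{lem:order} gives $x_{Q+k}\le x_k+L\rho$ for all $k$, so $\Delta\le L/Q$. The reverse inequality is treated in the same way.

If $\Delta<1$, then (a) shows that all steps have $x'-x<\rho\le h$. For $\tau<\rho$ we have $\varphi(\tau)/\tau<\varphi(\rho)/\rho\le\mu$. By compactness, all steps then satisfy $r^t(x,x')-\mu(x'-x)\le-c$. This is impossible, since these terms have bounded partial sums along an orbit. So $\Delta\ge1$.

An orbit of one solution has summable defects with respect to any other solution. By compactness, its late blocks of any fixed length have the dates of orbits of the other solution. By \eqref{eq:bal}, the two values of $\Delta$ differ by at most $2/n$ for every $n$, so they agree. Likewise, if $\rho_j\to\rho$, then orbits starting from $0$ converge along subsequences to orbits, by Lemma~\ref{lem:sol}(c). Hence $\limsup_j|\Delta(\rho_j)-\Delta(\rho)|\le2/n$ for every $n$.
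\end{proof}

\subsection{Proofs of the Main Results}

\textbf{Proof of Theorem~\ref{thm:structure}:}
First assume the hypothesis of Lemma~\ref{lem:strip}, and put $g=\mu\rho$. By Lemma~\ref{lem:rot}, some orbit has only mechanical blocks. Its dates increase strictly, because $\Delta\ge1$. Lemma~\ref{lem:transfer} and \eqref{eq:scale} now give (i).

For (ii), divide the trades of a maximizer into consecutive groups of $M$. By Lemma~\ref{lem:transfer}, all but $O(1)$ groups, extended by one trade to the left and $n$ to the right, have the dates of an orbit. Each such group spans $M\Delta$ periods up to an error of one, and all gaps are bounded. Letting $N\to\infty$ and then $M\to\infty$ gives $K/N\to1/\Delta$. If $\Delta$ is irrational, all blocks starting in such a group are mechanical. If $\Delta=L/Q$, at most $nQ$ of them are not, and we again let $M\to\infty$.

For (iii), let $v$ be the best multiple of a sequence of period $L$, and let $g_v$ be its long-run reward per period. By \eqref{eq:scale}, the cost ratio tends to $(g/g_v)^\alpha$. Extend $v$ to $\Z$ and define $x_k$ by \eqref{eq:x}, summing over the infinite past. The defects over one period sum to $(g-g_v)L$. If $g_v=g$, they all vanish, and we obtain an orbit with rational spacing. So $g_v<g$ when $\Delta$ is irrational.

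It remains to treat $\theta\ge1$ and $\rho>h$. Put $\Delta=1$, $g=\varphi(\rho)$ and $\lambda=\varphi(\rho)-\rho\varphi'(\rho)>0$. By Lemma~\ref{lem:h}, the concave envelope of $\varphi$ equals $\mu_*\tau$ on $[0,h]$ and $\varphi$ on $[h,\infty)$. Hence $\varphi(\tau)\le\lambda+\varphi'(\rho)\tau$ for all $\tau$. Summing over the trades of a maximizer and using Lemma~\ref{lem:size}, we get
\[
R_N^*\le gN-\lambda(N-K)+C.
\]
The best constant schedule earns at least $gN$. So $R_N^*=gN+O(1)$ and $N-K=O(1)$, which gives (i) and (ii).

At $\rho=h$ we have $\mu=\mu_*$, and $x_k=a_*+kh$, $t_k=k$ is an orbit. Thus $\Delta=1$ and $g=\varphi(h)$ there, and both functions are continuous at this point. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:staircase}(i) and (ii):}
The number $\rho\Delta$ is the mean increment of an orbit, so it tends to $h$ by Lemma~\ref{lem:sol}(d). The rest of (i) follows from the preceding proof and continuity.

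Suppose that (ii) fails for $L/Q$, which necessarily exceeds one. The closures of $\{\Delta>L/Q\}$ and $\{\Delta<L/Q\}$ then cover the parameter interval, so they meet at some $\rho$. There $\Delta(\rho)=L/Q$, and Lemma~\ref{lem:strip} applies near $\rho$. Take limits from the two sets, using Lemmas~\ref{lem:sol}(c) and~\ref{lem:rot}(a). We obtain two solutions $(\mu,\psi^+)$ and $(\mu,\psi^-)$ at $\rho$. From every $x$ start orbits $x^+$ and $x^-$ of the respective solutions with
\begin{equation}\label{eq:pm}
x^-_Q\le x+L\rho\le x^+_Q .
\end{equation}

We claim that $x_1^+\ge x_1^-$. Otherwise, let $j\in\{2,\ldots,Q\}$ be the first positive index with $x_j^+\ge x_j^-$. Exchange the points with indices $1,\ldots,j-1$ between the two chains. By \eqref{eq:super}, the total of $H$ over both chains does not decrease, and it increases strictly if $x_j^+>x_j^-$. On the other hand, $D\ge0$ shows that a chain of steps maximizes $\sum H$ among increasing chains with the same endpoints. Hence $x_j^+=x_j^-$, and both new chains are again maximal. In particular, the two distinct points $x_{j-1}^+$ and $x_{j-1}^-$ both start a $\psi^+$-step ending at $x_j^+$. This contradicts Lemma~\ref{lem:order}(b).

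The claim, Lemma~\ref{lem:order}(a) and \eqref{eq:twist} give $(\psi^+)'\ge(\psi^-)'$ almost everywhere. Both functions are Lipschitz and periodic, and they vanish at $0$, so they coincide. For almost every $x$, the orbit from $x$ is therefore unique, and \eqref{eq:pm} gives $x_Q=x+L\rho$. Thus $E$ has full measure, contrary to Lemma~\ref{lem:order}(c). This proves the first assertion of (ii).

On any interval, either $\Delta$ is constant or the first assertion provides a plateau. This proves the second. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:staircase}(iii):}

\emph{Step 1: eliminating the order sizes.}
Along a two-sided orbit, put $a_k=x_k-\rho t_k$ and $\tau_k=\rho(t_{k+1}-t_k)$. Lemma~\ref{lem:order}(a) gives
\begin{equation}\label{eq:EL}
r_b(a_{k-1},a_k+\tau_{k-1})+r_a(a_k,a_{k+1}+\tau_k)=0\qquad(k\in\Z).
\end{equation}
We regard this as an equation for $a\in\ell^\infty(\Z)$, given a real sequence $\tau$. It holds at $a\equiv a_*$, $\tau\equiv h$. Since $r_a+r_b=u(1-(1+\alpha)\pi)$, at $(a_*,b_*)$ we have
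\[
r_{aa}+2r_{ab}+r_{bb}=-(1+\alpha)u(\pi_a+\pi_b)<0,\qquad r_{ab}>0 .
\]
The linearization of \eqref{eq:EL} in $a$ is therefore tridiagonal and strictly diagonally dominant. For small $\varepsilon$ and $\|\tau-h\|_\infty\le\varepsilon$, the implicit function theorem gives a smooth solution $a(\tau)$. It is unique in a fixed neighborhood of $a_*$ and commutes with shifts.

The Neumann series for the inverse of the linearization also converges with weights $\gamma^{-|k-j|}$, for some $\gamma<1$. Consequently $|\partial a_k/\partial\tau_j|\le C\gamma^{|k-j|}$. By the resolvent identity, this derivative differs from its value at $\tau\equiv h$ by at most $C\varepsilon\gamma^{|k-j|}$. Define
\[
W(\tau)=r(a_0,a_1+\tau_0),\qquad P(\tau)=r_b(a_0,a_1+\tau_0),\qquad S_j=\partial_jP(h).
\]
Both functions are continuous in the product topology. With $C$ independent of $\varepsilon$ and $\rho$,
\begin{equation}\label{eq:local}
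|\partial_jW|+|\partial_jP|\le C\gamma^{|j|},\qquad|\partial_jP-S_j|\le C\varepsilon\gamma^{|j|}.
\end{equation}
On constant sequences, $W=\varphi$ and $P=\varphi'$. Hence $\sum_jS_j=\varphi''(h)<0$.

\emph{Step 2: averages over mechanical sequences.}
For a trial spacing $y$, put
\[
m_j(s,y)=\lfloor s+(j+1)y\rfloor-\lfloor s+jy\rfloor,
\]
and let $\langle\cdot\rangle_y$ denote the average over $s\in[0,1]$. This average is shift invariant. Also $\langle m_j\rangle_y=y$, $|m_j-y|\le1$ and
\[
\int_0^1|m_j(s,y')-m_j(s,y)|\,ds\le(2|j|+1)|y'-y|.
\]
Suppose that $\Phi(m)$ is continuous in the product topology and changes by at most $o_j$ when $m_j$ alone changes by one. Then
\begin{equation}\label{eq:couple}
|\langle\Phi\rangle_{y'}-\langle\Phi\rangle_y|\le|y'-y|\sum_j(2|j|+1)o_j .
\end{equation}

For $\rho\le\varepsilon/4$ and $|\rho y-h|\le\varepsilon/2$, set $G(\rho,y)=\langle W(\rho m)\rangle_y/y$. Averaging $D\ge0$ over the corresponding configurations gives $G(\rho,y)\le g(\rho)$.

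Take $\rho$ so small that $|\rho\Delta(\rho)-h|\le\varepsilon/4$ and all orbits lie in the neighborhood of Step 1. This is possible by Lemma~\ref{lem:sol}(d). A limit of shifts of an orbit is a two-sided orbit whose blocks are all mechanical. Its mean reward per trade is $g\Delta$. By Step 1 and equidistribution of $k\Delta$ modulo one (periodicity, if $\Delta$ is rational), this mean also equals $\langle W\rangle_\Delta$. Therefore
\begin{equation}\label{eq:max}
G(\rho,y)\le G(\rho,\Delta(\rho))=g(\rho).
\end{equation}

\emph{Step 3: monotonicity.}
When we differentiate $G$ in $\rho$, the terms containing derivatives of $a$ cancel, by \eqref{eq:EL} and shift invariance. Thus
\[
\partial_\rho G(\rho,y)=\frac{\langle m_0P\rangle_y}{y}=\langle P\rangle_y+\frac{\langle(m_0-y)(P-P(h))\rangle_y}{y}.
\]
By \eqref{eq:local} and \eqref{eq:couple}, the function $y\mapsto\langle P\rangle_y-\rho\varphi''(h)y$ has Lipschitz constant at most $C\varepsilon\rho$. The numerator of the last fraction is bounded by $C\varepsilon$ and has Lipschitz constant at most $C(\varepsilon+\rho)$. As $1/y\le C\rho$, that fraction also has Lipschitz constant at most $C\varepsilon\rho$. Fixing $\varepsilon$ small enough, we obtain
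\begin{equation}\label{eq:trans}
\partial_\rho G(\rho,y')-\partial_\rho G(\rho,y)\le-c\rho\,(y'-y)\qquad(y\le y').
\end{equation}

Let $\rho<\rho'$ lie in a small neighborhood of a given point, and suppose that $y=\Delta(\rho)<y'=\Delta(\rho')$. By \eqref{eq:max}, the difference $G(\cdot,y')-G(\cdot,y)$ is nonpositive at $\rho$ and nonnegative at $\rho'$. This contradicts \eqref{eq:trans}. So $\Delta$ is locally nonincreasing, and hence nonincreasing, for small $\rho$.

\emph{Step 4: dimension.}
Fix a compact interval of such $\rho$. Let $y_1<y_2$ be consecutive fractions with denominators at most $n$, and suppose that $\Delta(\rho)\in(y_1,y_2)$. Obtain $W_n$ from $W$ by setting $\tau_j=h$ outside a window of $n$ consecutive indices centered at zero.

The values $m_j(s,y)$ in this window are determined by the position of $s$ among $n+1$ consecutive points $-jy$ modulo one. These points do not collide for $y\in(y_1,y_2)$, and the arcs between them have lengths affine in $y$. So $\langle W_n\rangle_y$ is affine on $[y_1,y_2]$. For $W-W_n$ we may take $o_j=C\min(\gamma^{|j|},\gamma^{n/2})$ in \eqref{eq:couple}. It follows that, on $[y_1,y_2]$,
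\[
\beta(y)=y\,\big(G(\rho,y)-g(\rho)\big)
\]
is an affine function plus a function with Lipschitz constant $\varepsilon_n=Cn^2\gamma^{n/2}$.

By \eqref{eq:max}, $\beta$ attains its maximum, zero, at an interior point. The affine part therefore has slope at most $\varepsilon_n$ in absolute value. Hence $-2\varepsilon_n(y_2-y_1)\le\beta\le0$ on $[y_1,y_2]$, and
\[
|G(\rho,y_2)-G(\rho,y_1)|\le2\varepsilon_n(y_2-y_1).
\]
If also $\Delta(\rho')\in(y_1,y_2)$, the same bound holds at $\rho'$. Integrating \eqref{eq:trans} then gives $|\rho'-\rho|\le C\varepsilon_n$.

For every $n$, the set where $\Delta$ is irrational is thus covered by $O(n^2)$ sets of diameter $O(n^2\gamma^{n/2})$. It has Hausdorff dimension zero, and each irrational level set has at most one point. Any other point at which $\Delta$ is not locally constant is an endpoint of a rational level set. There are only countably many of these. \qed

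\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
At $(a_*,b_*)$ put $A_1=-r_{aa}$, $A_2=-r_{bb}$ and $B=-r_{ab}$. The Hessian is negative definite, so $A_1,A_2>0$ and $A_1A_2>B^2$. Since $\theta<\theta_c$, we also have $B>0$.

Along the curve $(\bar a(\tau),\bar a(\tau)+\tau)$ we have $r_a+r_b=0$. Differentiating gives
\[
\bar a'(h)=-\frac{A_2+B}{A_1+A_2+2B}\ne0.
\]
We can therefore define $\Psi$ near $a_*$ by $\Psi'(\bar a(\tau))=r_a(\bar a(\tau),\bar a(\tau)+\tau)$. Then $\Psi''(a_*)=-z$, where $z=(A_1A_2-B^2)/(A_2+B)>0$.

For $\tau$ near $h$, the function $(a,a')\mapsto r(a,a'+\tau)+\Psi(a')-\Psi(a)$ has a critical point at $a=a'=\bar a(\tau)$, with value $\varphi(\tau)$. For $\tau=h$, the negative of its Hessian there is
\[
\begin{pmatrix}A_1-z&B\\B&A_2+z\end{pmatrix}.
\]
The first entry equals $B(A_1+B)/(A_2+B)>0$, and the determinant equals $zB(A_1+A_2+2B)/(A_2+B)>0$. Hence, for $(a,a',\tau)$ near $(a_*,a_*,h)$,
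\begin{equation}\label{eq:cal}
r(a,a'+\tau)+\Psi(a')-\Psi(a)\le\varphi(\tau)-c\,|a-\bar a(\tau)|^2-c\,|a'-\bar a(\tau)|^2 .
\end{equation}

For small $\rho$, Lemma~\ref{lem:sol}(d) shows that orbits have $\rho(t_{k+1}-t_k)$ close to $h$. So Lemma~\ref{lem:transfer} applies, with $g=\mu\rho$. Take a maximizer, and put $m_k=t_{k+1}-t_k$ and $a_k=x_k-\rho t_k$. Then \eqref{eq:cal} applies to $(a_k,a_{k+1},\rho m_k)$ for all but $O(1)$ indices. Summing over these indices and using $R_N^*=gN+O(1)$ gives
\[
\sum_k\Big[gm_k-\varphi(\rho m_k)+c\,|a_k-\bar a(\rho m_k)|^2+c\,|a_{k+1}-\bar a(\rho m_k)|^2\Big]\le C .
\]
By Lemma~\ref{lem:sol}(a), $gm\ge\varphi(\rho m)$ for every $m$. The gaps are bounded, so equality holds for all but $O(1)$ of them. In particular, $g=\max_m\varphi(\rho m)/m$. Finally, $\bar a$ is injective near $h$, so each change $m_{k+1}\ne m_k$ contributes at least a fixed positive amount to the sum. There are therefore only $O(1)$ changes. \qed

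\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:surrogate}:}
We return to the original direction of time. By Lemma~\ref{lem:size}, there is $c>0$ such that, for $\kappa\in[\kappa',\kappa'']$, every order of an optimal schedule at a date $n<N$ is either zero or at least $3cX_0/N$.

Suppose that $\hat u(\kappa)$ is always at distance less than $cX_0/N$ from some optimal schedule. The trade dates before $N$ of that schedule are then constant on each interval of continuity of $\hat u$. Fix $2M+2$ values of $\kappa$ with distinct spacings. Two of them lie in the same interval of continuity. For large $N$, Theorem~\ref{thm:structure}(ii) shows that their optimal schedules have different numbers of trades before $N$, a contradiction. \qed

\end{document}
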